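# A short proof of consistency of the local linear estimator for mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract** Horbunov and Maiboroda proved pointwise consistency of a modified local linear estimator of a component's regression function in a mixture with known varying concentrations. Their theorem concerns bounded densities and regression functions, errors of finite variance, asymptotically linearly independent concentrations, and standard kernels and bandwidths. It applies at points where the component's regression function and density are continuous and the density is positive. This note gives a shorter, self-contained proof under the same assumptions. The limit is taken in the equation that defines the estimator, so one expectation and one variance bound suffice. Under corresponding kernel and nondegeneracy conditions, the argument also covers boundary points and local polynomials of any fixed degree.

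**Keywords** Mixture with varying concentrations, local linear regression, estimating equation, consistency

## 1 Introduction

In a mixture with varying concentrations (MVC), each observation has its own known mixing probabilities. A single component can then be studied through signed minimax weights [8]. These weights have been used for linear regression [7], general estimating equations [9] and Nadaraya–Watson smoothing [2]. Horbunov and Maiboroda [4] combined them with local linear smoothing [3]. They proved consistency of the resulting modified local linear estimator (mLLE) in [5, Theorem 1].

The proof in [5], the only one of this theorem known to me, starts from a closed formula for the mLLE as a rational function of five sums. These sums have three different normalizations, and each needs a limit for its mean and a bound for its variance. The weights are bounded individually by a cofactor expansion.

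The proof below needs neither the closed formula nor separate treatment of the sums. After the slope is rescaled, the mLLE is the first coordinate of the root of a random affine map. One computation shows that this map converges at each point. The limit is the normal equation for fitting a line to a constant, whose solution is that constant. For affine maps, pointwise convergence to an invertible limit already forces convergence of the roots. The weights enter only through two exact identities.

The individual tools are known. Orthogonality of the weights, dominated convergence and Chebyshev's inequality are all used in [5], and the kernel limit is the classical one of Bochner and Parzen [10]. Passing to the limit in weighted normal equations is the method of [7] for parametric regression. The rescaled matrix notation is standard for local polynomials [11]. The smallest eigenvalue of the Gram matrix is used to control minimax weights in [1]. The contribution here is to arrange these tools so that the calculation is done only once. No result from these papers is used in the proofs.

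Sections 2 and 3 introduce the model and the estimator. The theorem of [5] is proved in Section 4. Section 5 records what else the argument gives, and Section 6 concludes.

## 2 Regression mixture

The observations $(X_j,Y_j)$, $1\le j\le n$, are independent. The $j$-th one comes from an unobserved component $\kappa_j\in\{1,\dots,M\}$, and the concentrations $p^k_{j;n}=\mathbf P(\kappa_j=k)$ are known. Given $\kappa_j=k$, the observation is distributed as a pair $(X,Y)$ with

$$Y=g^{(k)}(X)+\varepsilon .$$

Here $X$ has density $f^{(k)}$, and $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma_{(k)}^2<\infty$. All functions are assumed to be Borel.

Write $\mathbf E_k$ for expectation under the $k$-th component. For a function $\varphi$ that is nonnegative, or integrable under every component,

$$\mathbf E\,\varphi(X_j,Y_j)=\sum_{k=1}^M p^k_{j;n}\,\mathbf E_k\,\varphi(X,Y). \tag{1}$$

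A component $m$ and a point $x_0$ are fixed throughout. The quantity to be estimated is $g^{(m)}(x_0)$.

## 3 Estimators

### 3.1 The minimax weights

Let $\mathbf p^k=(p^k_{j;n})_{j=1}^n$ and $\langle\mathbf u\mathbf w\rangle_n=n^{-1}\sum_j u_jw_j$. Suppose that the Gram matrix $\Gamma_n=(\langle\mathbf p^k\mathbf p^l\rangle_n)_{k,l=1}^M$ is nonsingular. The minimax weights for component $m$ are the entries of

$$\mathbf a=(a_j)_{j=1}^n=\sum_{l=1}^M(\Gamma_n^{-1})_{ml}\,\mathbf p^l .$$

Taking the inner product with $\mathbf p^k$, and then with $\mathbf a$, gives

$$\langle\mathbf a\mathbf p^k\rangle_n=\mathbf 1\{k=m\},\qquad \langle\mathbf a\mathbf a\rangle_n=(\Gamma_n^{-1})_{mm}. \tag{2}$$

### 3.2 The modified local linear estimator

Choose a kernel $K:\mathbb R\to\mathbb R$ and a bandwidth $h>0$. The mLLE $\hat g_n^{LL(m)}(x_0)$ is the intercept $\alpha$ at the stationary point of

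$$J(\alpha,\beta)=\sum_{j=1}^n a_jK\Big(\frac{x_0-X_j}{h}\Big)\big(Y_j-\alpha-\beta(x_0-X_j)\big)^2 .$$

Put $Z_j=(x_0-X_j)/h$, $v(z)=(1,z)^T$ and $\theta=(\alpha,h\beta)^T$. Then $\nabla_\theta J=-2nh\,\Psi_n(\theta)$, where

$$\Psi_n(\theta)=\frac1{nh}\sum_{j=1}^n a_j\,\psi_\theta(Z_j,Y_j),\qquad \psi_\theta(z,y)=K(z)\,v(z)\,\big(y-v(z)^T\theta\big). \tag{3}$$

Thus the mLLE is the first coordinate of the root of $\Psi_n$. If there is no unique root, the estimator may be given any value. The proof shows that the probability of this event tends to zero.

## 4 Consistency of the modified local linear estimator

**Theorem 1** (Horbunov and Maiboroda [5]). *Suppose that:*

1. *$f^{(m)}$ and $g^{(m)}$ are continuous at $x_0$;*
2. *$h=h_n\to0$ and $nh_n\to\infty$;*
3. *$K$ is bounded, $\int z^2|K(z)|\,dz<\infty$ and $\int z^4K^2(z)\,dz<\infty$;*
4. *all the functions $f^{(k)}$, $g^{(k)}$, $1\le k\le M$, are bounded;*
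5. *$f^{(m)}(x_0)>0$;*
6. *$\Delta(K)=\int K(z)\,dz\int z^2K(z)\,dz-\big(\int zK(z)\,dz\big)^2\ne0$;*
7. *$\det\Gamma_n\ge c_0$ for some $c_0>0$ and all sufficiently large $n$.*

*Then $\hat g_n^{LL(m)}(x_0)\xrightarrow{P}g^{(m)}(x_0)$ as $n\to\infty$.*

**Remarks.**

1. In [5], Assumption 7 is written for all $n\ge1$. Since $\Gamma_n$ is singular for $n<M$, it is stated here for large $n$.
2. The kernel may be asymmetric, change sign and have unbounded support. The components $k\ne m$ need no continuity.
3. Assumption 3 is used only through its consequence that $|v|^2K=(1+z^2)K$ belongs to $L^1\cap L^2$. Indeed, this function is bounded on $[-1,1]$, and its modulus is at most $2z^2|K|$ elsewhere.

**Proof.** Write $f=f^{(m)}$, $g=g^{(m)}$, and set

$$\theta_*=(g(x_0),0)^T,\qquad D=f(x_0)\int K(z)\,v(z)v(z)^T\,dz .$$

We first show that, for each fixed $\theta$,

$$\Psi_n(\theta)\xrightarrow{P}D(\theta_*-\theta). \tag{4}$$

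Below, $C$ denotes constants that may depend on $\theta$ but not on $n$.

*Variance.* Under component $k$, the variable $Z=(x_0-X)/h$ has density $hf^{(k)}(x_0-hz)\le Ch$. Since $g^{(k)}$ is bounded and $|v|\ge1$,

$$\mathbf E_k\big[(Y-v(Z)^T\theta)^2\mid Z\big]=\big(g^{(k)}(X)-v(Z)^T\theta\big)^2+\sigma_{(k)}^2\le C|v(Z)|^2 .$$

Hence $\mathbf E_k|\psi_\theta(Z,Y)|^2\le Ch\int K^2|v|^4\,dz\le Ch$. By (1), the same bound holds for every observation. Independence and (2) now give

$$\mathbf E\,|\Psi_n(\theta)-\mathbf E\Psi_n(\theta)|^2\le\frac{Ch}{(nh)^2}\sum_{j=1}^n a_j^2=\frac{C\,(\Gamma_n^{-1})_{mm}}{nh}. \tag{5}$$

The eigenvalues of $\Gamma_n$ are positive, with sum $n^{-1}\sum_{j,k}(p^k_{j;n})^2\le1$. Each of them is therefore at least their product $\det\Gamma_n\ge c_0$. So $(\Gamma_n^{-1})_{mm}\le1/c_0$, and (5) tends to zero.

*Mean.* By (1) and (2), only component $m$ contributes:

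$$\mathbf E\Psi_n(\theta)=\frac1h\,\mathbf E_m\psi_\theta(Z,Y)=\int K(z)v(z)\big(g(x_0-hz)-v(z)^T\theta\big)f(x_0-hz)\,dz. \tag{6}$$

The integrand is dominated by $C|K||v|^2$. Since $g(x_0)=v(z)^T\theta_*$, it converges pointwise to $f(x_0)K(z)v(z)v(z)^T(\theta_*-\theta)$. Thus (6) tends to $D(\theta_*-\theta)$, and Chebyshev's inequality yields (4).

*Root.* The map $\Psi_n$ is affine: $\Psi_n(\theta)=\Psi_n(0)-D_n\theta$, where the $i$-th column of $D_n$ is $\Psi_n(0)-\Psi_n(e_i)$ and $e_i$ is the $i$-th coordinate vector. By (4), $\Psi_n(0)\xrightarrow{P}D\theta_*$ and $D_n\xrightarrow{P}D$. Moreover, $\det D=f(x_0)^2\Delta(K)\ne0$. With probability tending to one, $\Psi_n$ therefore has a unique root, and this root satisfies

$$D_n^{-1}\Psi_n(0)\xrightarrow{P}\theta_* .$$

The first coordinate of this relation is the assertion. □

## 5 Boundary points and higher degrees

Assumptions 1 and 5 of Theorem 1 place $x_0$ in the interior of the regressor's support. The proof does not depend on this, nor on the degree of the fitted polynomial. The boundary effect for these mixtures has also been studied by Horbunov and Maiboroda [6]. I recall, but have not been able to consult, further work of theirs on asymptotic normality at jumps of the density. No priority is claimed for the local linear boundary case.

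Fix an integer $q\ge0$ and take $v(z)=(1,z,\dots,z^q)^T$ and $\theta\in\mathbb R^{q+1}$ in (3). Let $\hat g_{n,q}^{(m)}(x_0)$ be the first coordinate of the root of $\Psi_n$, with the same convention as before if there is no unique root.

**Theorem 2.** *Suppose that:*

1. *$g^{(m)}$ is continuous at $x_0$, and $f^{(m)}$ has a left limit $f_-$ and a right limit $f_+$ there;*
2. *$h=h_n\to0$, $\Gamma_n$ is nonsingular for large $n$, and $(\Gamma_n^{-1})_{mm}/(nh_n)\to0$;*
3. *$(1+z^2)^qK\in L^1\cap L^2$;*
4. *all the functions $f^{(k)}$, $g^{(k)}$, $1\le k\le M$, are bounded;*
5. *the following matrix is nonsingular:*

$$D=f_-\int_0^\infty Kvv^T\,dz+f_+\int_{-\infty}^0Kvv^T\,dz .$$

*Then $\hat g_{n,q}^{(m)}(x_0)\xrightarrow{P}g^{(m)}(x_0)$ as $n\to\infty$.*

**Proof.** Take $\theta_*=(g^{(m)}(x_0),0,\dots,0)^T$. Since $1\le|v|^2\le(1+z^2)^q$, we have $|v|^2K\in L^1\cap L^2$, and (5) and (6) hold unchanged. The right side of (5) tends to zero by Assumption 2.

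In (6), the factor $f^{(m)}(x_0-hz)$ tends to $f_-$ for $z>0$ and to $f_+$ for $z<0$. Dominated convergence therefore gives (4) with the present matrix $D$. The last step of the proof of Theorem 1 uses only (4) and the invertibility of $D$, so it applies again. □

Assumption 5 holds whenever $K\ge0$ and $f_-\int_0^\infty K+f_+\int_{-\infty}^0K>0$. In that case $u^TDu>0$ for every $u\ne0$, because the polynomial $u^Tv(z)$ has finitely many zeros.

In particular, Theorem 2 covers the boundary point $x_0=0$ in the simulations of [5]. There the regressor is uniform on $[0,1]$, $K$ is the Epanechnikov kernel, $h_n$ is of order $n^{-1/5}$, and $\det\Gamma_n\to1/12$. The regression functions $\pm x(1-x)$ can be set to zero outside $[0,1]$ without changing the data.

## 6 Conclusion

Under the assumptions of [5], consistency of the mLLE follows from the single limit (4) for its estimating equation. The identities (2) remove the other components from the mean and control the variance. Because the equation is affine, neither a closed formula for the estimator nor positivity of the weights is needed to pass to its root. The results are pointwise and give no rate of convergence.
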